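# On the Penalty Range and the Attainable Rate of the Relaxed Alternating Direction Method of Multipliers with Three Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linearly constrained convex programs with three separable blocks, coefficient matrices of full column rank, and a KKT point. Chen, Shen, and You (2013) proposed a relaxed alternating direction method of multipliers (ADMM) with an adaptive step size and a factor $\gamma\in(0,2)$. It converges when the third function is $\mu_3$-strongly convex and the penalty $\beta$ satisfies $\kappa:=\beta\|A_3\|_2^2/\mu_3\le1$. We ask how much a step size can achieve in this scheme. We show that their method can diverge whenever $\kappa>8-7\gamma/2$ and that, for all $\gamma$ below an absolute constant, it converges whenever $\kappa<8-7\gamma/2$. For $\kappa>8$, there is a problem on which every choice of real step sizes fails. Thus 1 is the best constant valid for all $\gamma$, and 8 is the exact limit of scalar relaxation. Moreover, if the second function is also strongly convex and $\beta$ is small, explicit step sizes make the residual and the duality gap $O(n^{-\log_2(1+\sqrt2)})$ at the iterations $n=2^j-1$.

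## 1. Introduction

The ADMM [1, 2] is a standard method for convex programs with two separable blocks, and its convergence does not depend on the size of the penalty parameter. This paper concerns the problem with three blocks,

$$\min\ f(x):=f_1(x_1)+f_2(x_2)+f_3(x_3)\quad\text{s.t.}\quad Ax:=A_1x_1+A_2x_2+A_3x_3=b,\tag{1}$$

where $f_i$ is closed, proper, and strongly convex with modulus $\mu_i\ge0$. We assume throughout that (1) has a KKT point $(x^*,\lambda^*)$ and that each $A_i$ has full column rank. Let $L_\beta(x,\lambda)=f(x)-\langle\lambda,Ax-b\rangle+\frac\beta2\|Ax-b\|^2$. From $u^k=(x_2^k,x_3^k,\lambda^k)$, one ADMM sweep computes

$$\begin{aligned}\tilde x_1^k&=\arg\min_{x_1}L_\beta(x_1,x_2^k,x_3^k,\lambda^k),&\tilde x_2^k&=\arg\min_{x_2}L_\beta(\tilde x_1^k,x_2,x_3^k,\lambda^k),\\ \tilde x_3^k&=\arg\min_{x_3}L_\beta(\tilde x_1^k,\tilde x_2^k,x_3,\lambda^k),&\tilde\lambda^k&=\lambda^k-\beta(A\tilde x^k-b).\end{aligned}\tag{2}$$

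The direct ADMM takes $u^{k+1}=\tilde u^k:=(\tilde x_2^k,\tilde x_3^k,\tilde\lambda^k)$, and it may diverge [3]. For small $\beta$, its convergence was proved with three strongly convex functions by Han and Yuan [4], with two by Chen, Shen, and You [5], and with one in [6–8]. Lin, Ma, and Zhang [9] obtained an ergodic $O(1/n)$ rate when $f_2$ and $f_3$ are strongly convex. A matrix correction of the sweep removes the need for strong convexity [10].

A simpler modification uses only a scalar step size:

$$u^{k+1}=u^k-\alpha_k(u^k-\tilde u^k).\tag{3}$$

Following Ye and Yuan [11], the authors of [5] proposed to accelerate the ADMM by the rule

$$\alpha_k=\gamma\,\Phi_k/\|u^k-\tilde u^k\|_G^2,\qquad\gamma\in(0,2),\tag{4}$$

with $G$ and $\Phi_k$ defined below. They showed that this relaxed ADMM converges if $\mu_3>0$ and

$$\kappa:=\beta\|A_3\|_2^2/\mu_3\le1 .$$

Rule (4) comes from optimizing a one-step estimate. This leaves open what the step size in (3) can achieve over the whole run: how large a penalty can it tolerate, and how fast can it make the method?

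We first study the penalty. For every $\gamma\in(0,2)$, rule (4) can diverge once $\kappa>8-7\gamma/2$. Letting $\gamma\to2$ shows that the constant 1 of [5] cannot be increased. For all $\gamma$ below an absolute constant, we prove convergence when $\kappa<8-7\gamma/2$, which determines the threshold of this nonlinear rule exactly. In particular, every $\kappa<8$ can be handled, and we show that no step sizes can handle $\kappa>8$. The same example makes the direct ADMM diverge for $\kappa>4$. The range obtained here is therefore at least twice as large as any that can be proved for the direct method under the same hypothesis.

We then study the rate. When $f_2$ is also strongly convex and $\beta$ is small, a multiple of the silver step sizes of Altschuler and Parrilo [12] gives the rate $O(n^{-p})$ at $n=2^j-1$, where $p=\log_2(1+\sqrt2)\approx1.27$. This rate was proved for the relaxed proximal point algorithm in [13] and conjectured for Douglas–Rachford splitting in [14]. By a lower bound of Jeong and Hong [15], no predetermined step sizes in (3) give a better order for the duality gap. Faster rates are known for two-block variants with varying penalties [16]; here the sweep (2) and the penalty are left unchanged.

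Section 2 collects the basic inequalities. Section 3 treats the penalty range, Section 4 treats the rate, and Section 5 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. As in [5],

$$\begin{aligned}\|u\|_G^2&=\beta\|A_2x_2\|^2+\beta\|A_3x_3\|^2+\|\lambda\|^2/\beta,\\ \Phi_k&=\|u^k-\tilde u^k\|_G^2-\tfrac\beta4\|A_2(x_2^k-\tilde x_2^k)\|^2+\Big\langle\lambda^k-\tilde\lambda^k,\sum_{i=2}^3A_i(x_i^k-\tilde x_i^k)\Big\rangle.\end{aligned}$$

We call $\|u^k-\tilde u^k\|_G$ the *residual*. If it vanishes, then $(\tilde x^k,\lambda^k)$ is a KKT point and the method stops.

## 2. Preliminaries

In the proofs we use two normalizations, neither of which changes (4). Dividing $f$ and $\lambda$ by $\beta$ makes the penalty equal to 1. Translating the variables and subtracting affine functions from the $f_i$ moves a chosen KKT point to the origin. Then $b=0$, $f_i(0)=0$, and

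$$f_i(x_i)\ge\tfrac{\sigma_i}2\|A_ix_i\|^2,\tag{5}$$

where $\sigma_i:=\mu_i/(\beta\|A_i\|_2^2)$ is computed from the original data.

We omit the index $k$ when possible and write

$$y_i=A_ix_i,\quad\tilde y_i=A_i\tilde x_i,\quad s=A\tilde x=\lambda-\tilde\lambda,\quad a=\tilde y_2-y_2,\quad c=\tilde y_3-y_3.$$

The squared residual is $N=\|s\|^2+\|a\|^2+\|c\|^2$, and

$$\Phi=N-\tfrac14\|a\|^2-\langle s,a+c\rangle,\qquad N/6\le\Phi\le2N.\tag{6}$$

Both bounds follow from the Cauchy inequality; the lower one is (45) in [5]. The optimality conditions of (2) read

$$A_i^Tg_i\in\partial f_i(\tilde x_i),\qquad g_1=\lambda-s+a+c,\quad g_2=\lambda-s+c,\quad g_3=\lambda-s.\tag{7}$$

The second inequality below is a form of the lemma of Han and Yuan [4] used in [5].

**Lemma 1.** *For any $x$, put $z_i=A_ix_i-\tilde y_i^k$. Then*

$$f(x)\ge f(\tilde x^k)+\langle g_1^k,Ax-s^k\rangle-\langle a^k,z_2+z_3\rangle-\langle c^k,z_3\rangle+\sum_{i=2}^3\tfrac{\sigma_i}2\|z_i\|^2.\tag{8}$$

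*Moreover, at every iteration,*

$$\langle u,u-\tilde u\rangle_G\ge\Phi+\tfrac14\|a\|^2+\langle a,\tilde y_3\rangle+\sigma_3\|\tilde y_3\|^2.\tag{9}$$

*Proof.* Summing the three subgradient inequalities given by (7) yields (8). Since $0\in\partial f_i(0)$, monotonicity gives $\sum_i\langle g_i,\tilde y_i\rangle\ge\sigma_3\|\tilde y_3\|^2$. The left side equals

$$\big(\langle\lambda,s\rangle-\langle y_2,a\rangle-\langle y_3,c\rangle\big)-N+\langle s,a+c\rangle-\langle a,\tilde y_3\rangle,$$

and the term in parentheses is $\langle u,u-\tilde u\rangle_G$. This proves (9). □

## 3. The Relaxed ADMM with One Strongly Convex Function

In this section only $\mu_3$ is assumed positive, and $\sigma:=\sigma_3=1/\kappa$. We begin with the limits on the penalty.

**Theorem 2.** *In each case below, there are an instance of (1) with the given $\kappa$ and a starting point having the stated property. The instance has $x_i\in\mathbb R^2$, four constraints, $f_1=f_2=0$, and quadratic $f_3$.*

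*(i) If $\gamma\in(0,2)$ and $\kappa>8-7\gamma/2$, the residual under rule (4) tends to infinity.*

*(ii) If $\alpha\in(0,2)$ and $\kappa>8-4\alpha$, the residual under the constant step $\alpha$ tends to infinity.*

*(iii) If $\kappa>8$, the residual is positive and nondecreasing for every real sequence $\{\alpha_k\}$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb R^4$ with $\mathbb C^2$, and let $[v,w]=v_1\bar w_1+v_2\bar w_2$. Fix $\eta\in(0,\kappa/8)$ and put $d=1/(\eta+\mathrm i\tau)$ with $\tau>0$ large, so that $d+\bar d=2\eta|d|^2$. For real $\nu$ define

$$X=-d\Big(\frac{2\eta}{1-d^2}+(\sigma+\bar d)\nu\Big),\qquad Y=(\sigma+\bar d)\nu|d|^2.$$

As $\tau\to\infty$, the quantity $(|X|^2+|Y|^2)/|d|^2-\nu$ tends to $(2\eta+\sigma\nu)^2-\nu$. This limit is positive at $\nu=0$. It is negative at $\nu=2\eta\kappa$, because $8\eta<\kappa$. Hence, for large $\tau$, we can choose $\nu\in(0,2\eta\kappa)$ with $|X|^2+|Y|^2=\nu|d|^2$. Set

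$$\tilde y_2=(1,0),\quad\tilde y_3=(X,Y),\quad\tilde\lambda=(0,1)-d\tilde y_3,\quad\tilde y_1=-(1,d)-(1-d^2)\tilde y_3.$$

The $\tilde y_i$ are nonzero for large $\tau$, and their sum is $-d\tilde\lambda$.

Define the instance by $\beta=1$, $b=0$, $A_ix_i=x_i\tilde y_i/\|\tilde y_i\|$, and $f_3(x_3)=\frac\sigma2|x_3|^2$. Each $A_i$ is an isometry, and $A_i^Tv=[v,\tilde y_i]/\|\tilde y_i\|$. Put $\tilde x_i=\|\tilde y_i\|$ and $u^0=(1-d)\tilde u$.

We claim that the sweep from $u^0$ returns $(\tilde x,\tilde\lambda)$. We have $\lambda^0-\tilde\lambda=-d\tilde\lambda=A\tilde x$, $a=d\tilde y_2$, and $c=d\tilde y_3$. Thus $g_1=(d,1)$, $g_2=(0,1)$, and $g_3=\tilde\lambda$. Clearly $[g_2,\tilde y_2]=0$, while

$$[\tilde y_1,g_1]=-(d+\bar d)-(1-d^2)(\bar dX+Y)=0,\qquad[g_3,\tilde y_3]=\bar Y-d\|\tilde y_3\|^2=\sigma\|\tilde y_3\|^2.$$

These are the conditions (7), so the claim holds.

The sweep is complex linear. Therefore every $u^k$ is a complex multiple of $u^0$, and

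$$u^{k+1}=\Big(1+\frac{\alpha_k}{\eta-1+\mathrm i\tau}\Big)u^k,\qquad\frac{N_{k+1}}{N_k}=1+\frac{\alpha_k(\alpha_k+2\eta-2)}{(\eta-1)^2+\tau^2}.\tag{10}$$

For (iii), take $\eta=1$. For (ii), take $\eta\in(1-\alpha/2,\kappa/8)$.

For (i), take $\eta\in(1-7\gamma/16,\kappa/8)$. The ratio $\Phi/N$ is invariant under complex scaling, so rule (4) produces a constant step along this trajectory. At $u^0$ we have $a=(d,0)$, $c=O(|d|^2)$, and $s=(0,-d)+O(|d|^3)$. By (6), $\Phi/N\to7/8$ as $\tau\to\infty$. Since $7\gamma/8>2-2\eta$, the ratio in (10) is a constant greater than 1 for large $\tau$. □

We now show that bound (i) is exact for small $\gamma$. Put $\xi=a+2\sigma\tilde y_3$, so that $\langle a,\tilde y_3\rangle+\sigma\|\tilde y_3\|^2=\frac\kappa4(\|\xi\|^2-\|a\|^2)$. Under rule (4), inequality (9) gives

$$\frac{\|u^{k+1}\|_G^2-\|u^k\|_G^2}{2\alpha_k}\le-\Big(1-\frac\gamma2\Big)\Phi+\frac{\kappa-1}4\|a\|^2-\frac\kappa4\|\xi\|^2.\tag{11}$$

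For $\kappa$ near 8 the right side can be positive. We compensate by tracking the value of the Lagrangian, in the spirit of Hong and Luo [17]. A nonquadratic term $\Psi$ accounts for the variation of the step size. Let $t=s-c$, $r=t-a$, and $\omega=7/(\kappa-1)$, and define

$$\begin{aligned}\ell&=f(\tilde x)-\langle\lambda,s\rangle,\qquad\Psi=\tfrac12\|a\|^2-\frac{\|a\|^4}{16N}\quad(\Psi=0\text{ if }N=0),\\ Q&=\tfrac12N+\|r\|^2+3\langle t,a\rangle+(3+2\sigma)\langle s,c\rangle+2\sigma\langle t,y_3\rangle-\sigma\|y_3\|^2,\\ V&=\tfrac\omega2\|u\|_G^2+\ell+Q+\gamma\Psi.\end{aligned}$$

**Lemma 3.** *There are absolute constants $\gamma_0\in(0,1]$ and $C_0>0$ with the following property. If $0<\gamma\le\gamma_0$ and $8-4\gamma\le\kappa<8-7\gamma/2$, then under rule (4)*

$$V_k\ge C_0\|u^k\|_G^2,\qquad V_{k+1}\le V_k-\varepsilon\alpha_k\Phi_k,\tag{12}$$

*where $\varepsilon=\omega(1-\gamma/2)-1>0$.*

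*Proof.* All constants implied by $O(\cdot)$ in this proof are absolute. We have $\sigma=\frac18+O(\gamma)$, $0<\alpha\le2\gamma$, $\omega\ge1$, and $\omega\kappa\ge8$.

*Step 1 (lower bound).* Since $f\ge0$ and $\Psi\ge0$, we have $V\ge\frac12\|u\|_G^2-\langle\lambda,s\rangle+Q$. At $\sigma=1/8$ the right side equals

$$\tfrac12\|\lambda-s\|^2+\tfrac12\|y_2\|^2+\tfrac38\|y_3+\tfrac t3\|^2+\tfrac32\|a+\tfrac t3\|^2+\tfrac{15}4\|c+\tfrac{13}{30}t\|^2+\tfrac7{80}\|t\|^2.$$

This is a positive definite form in $(\lambda,y_2,y_3,a,c,t)$ with scalar coefficients. It remains positive definite for $\sigma$ near $1/8$, uniformly in the dimension. This proves the first inequality.

*Step 2 (consecutive sweeps).* For any sequence $z$, write $\dot z=(z^{k+1}-z^k)/\alpha_k$. Thus $\dot\lambda=-s$, $\dot y_2=a$, and $\dot y_3=c$. For a quadratic form in $(s,a,c,y_3)$, a prime denotes its derivative in the direction $(\dot s,\dot a,\dot c,c)$.

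Note that $(g_1,g_2,g_3)=(\lambda-r,\lambda-t,\lambda-s)$ and $\tilde y_1=r-y_2-y_3$. By (7) and monotonicity, the following three numbers are nonnegative:

$$\begin{aligned}M_1&=\langle s+\dot r,a+c-\dot r\rangle=\langle s,a+c\rangle-\langle r,\dot r\rangle-\|\dot r\|^2,\\ M_2&=-\langle s+\dot t,a+\dot a\rangle=-\langle s,a\rangle-\langle t,a\rangle'-\langle c+\dot t,\dot a\rangle,\\ M_3&=-\langle s+\dot s,c+\dot c\rangle=-\langle s,c\rangle-\langle s,c\rangle'-\langle\dot s,\dot c\rangle.\end{aligned}\tag{13}$$

Put

$$W=\|c\|^2+\|\xi\|^2+\|\dot t\|^2+\|\dot a\|^2+\|\dot c\|^2+M_1+M_2+M_3.$$

Since $\frac12\|r\|^2+\langle t,a\rangle+\langle s,c\rangle=\frac12N$, adding the lines of (13) gives $N'=O(W)$. Hence $\dot N=O(W)$.

If $\langle v,w\rangle\ge0$, then $\|v\|\le\|v+w\|$. So $M_1\ge0$ gives $\|s+\dot r\|\le\|s+a+c\|$, and $M_2\ge0$ gives $\|a+\dot a\|\le\|a-s-\dot r\|$. Consequently $\|\dot a\|\le4\sqrt N$.

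*Step 3 (the distance and the Lagrangian).* Multiplying (11) by $\omega$ shows that the difference quotient of $\frac\omega2\|u\|_G^2$ is at most $-\varepsilon\Phi-E$, where

$$E=\|s\|^2-\|a\|^2+\|c\|^2-\langle s,a+c\rangle+2\|\xi\|^2.$$

Apply (8) at iteration $k+1$ with $x=\tilde x^k$. The difference quotient of $\langle\lambda,s\rangle$ is $\langle\lambda^{k+1},\dot s\rangle-\|s\|^2$, so

$$\begin{aligned}\dot\ell&\le\|s\|^2-\langle r+\alpha\dot r,\dot s\rangle-\langle a+\alpha\dot a,a+c+\dot a+\dot c\rangle-\langle c+\alpha\dot c,c+\dot c\rangle\\&=\Lambda-\alpha\langle a,\dot a\rangle+O(\gamma W),\end{aligned}\tag{14}$$

where

$$\Lambda=\|s\|^2-\|a\|^2-\|c\|^2-\langle a,c-\dot t\rangle+\langle c,\dot s\rangle-\tfrac12N'.$$

*Step 4 (the variable step size).* The term $\alpha\langle a,\dot a\rangle$ in (14) is not controlled by $W$, and we use $\Psi$ to cancel it. Let $\chi=\|a^k\|^2/N_k\in[0,1]$. The inequality $\|a\|^4/N\ge2\chi\|a\|^2-\chi^2N$ holds at iteration $k+1$ and is an equality at iteration $k$. Since $\dot N=O(W)$, it follows that

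$$\dot\Psi\le(1-\chi/4)\langle a,\dot a\rangle+O(W).$$

By (4) and (6), $1-\chi/4=\alpha/\gamma+\langle s,a+c\rangle/N$. The first line of (13) and the bound $\|\dot a\|\le4\sqrt N$ give

$$\frac{|\langle s,a+c\rangle\langle a,\dot a\rangle|}N\le4(M_1+\|\dot r\|^2)+\sqrt3\,\|\dot r\|\|\dot a\|=O(W).$$

Therefore

$$\gamma\dot\Psi\le\alpha\langle a,\dot a\rangle+O(\gamma W).\tag{15}$$

*Step 5 (summation).* Substituting $a=\xi-2\sigma(y_3+c)$ gives

$$\langle a,c-\dot t\rangle+2\sigma\langle s,c\rangle=\langle\xi,c-\dot t\rangle+2\sigma\langle c,\dot t\rangle+\big(2\sigma\langle t,y_3\rangle-\sigma\|y_3\|^2\big)'.$$

Together with (13), this yields the identity

$$E-\Lambda=Q'+2M_1+3M_2+(3+2\sigma)M_3+S,\tag{16}$$

where

$$\begin{aligned}S={}&2\|c\|^2+2\|\xi\|^2+\langle\xi,c-\dot t\rangle+2\sigma\langle c,\dot t\rangle-\langle c,\dot s\rangle\\&+2\|\dot r\|^2+3\langle c+\dot t,\dot a\rangle+(3+2\sigma)\langle\dot s,\dot c\rangle.\end{aligned}$$

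At $\sigma=1/8$, using $\dot s=\dot t+\dot c$ and $\dot r=\dot t-\dot a$, we obtain

$$\begin{aligned}S={}&2\|\xi+\tfrac14(c-\dot t)\|^2+2\|\dot a+\tfrac14(3c-\dot t)\|^2+\tfrac14\|c-\dot t-2\dot c\|^2\\&+\tfrac9{16}\|\dot t+2\dot c\|^2+\tfrac38\|c+\dot t\|^2+\tfrac18\|c\|^2+\tfrac9{16}\|\dot t\|^2,\end{aligned}$$

which is positive definite in $(c,\xi,\dot t,\dot a,\dot c)$. Hence (16) gives $E-\Lambda-Q'\ge C_1W+O(\gamma W)$ with an absolute constant $C_1>0$. Finally, $\dot Q=Q'+O(\gamma W)$. Adding the estimates of Steps 3 and 4, we get

$$\dot V\le-\varepsilon\Phi-C_1W+O(\gamma W).$$

The right side is at most $-\varepsilon\Phi$ when $\gamma_0$ is small enough. □

**Theorem 4.** *Let $\mu_3>0$, and let the iterates be generated by (2)–(4). Then $(\tilde x_1^k,u^k)$ converges to a KKT point of (1) under either of the following conditions:*

*(i) $0<\gamma\le\gamma_0$ and $\kappa<8-7\gamma/2$, where $\gamma_0$ is the absolute constant of Lemma 3;*

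*(ii) $0<\gamma<2$ and $\kappa<8/3-5\gamma/6$.*

*Proof.* Any smaller positive number is also a modulus of $f_3$, so we may increase $\kappa$ within the stated range. In case (i), assume $\kappa\ge8-4\gamma$; then (12) holds.

In case (ii), assume $\kappa\ge1$. Minimizing (6) over $s$ and $c$ gives $\Phi\ge\frac5{12}\|a\|^2$. By (11), the inequalities (12) then hold with $V=\frac12\|u\|_G^2$, $C_0=\frac12$, and $\varepsilon=1-\frac\gamma2-\frac35(\kappa-1)>0$.

In both cases $\{u^k\}$ is bounded, and $N_k\to0$ because $\alpha_k\Phi_k\ge\gamma N_k/36$. By the rank assumption, $(\tilde x^k,\lambda^k)$ has a cluster point. It is a KKT point by (7) and the closedness of the graphs of the $\partial f_i$.

Now place the origin at this KKT point. Along the corresponding subsequence, $u^k\to0$ and $0\le f(\tilde x^k)\le\sum_i\langle g_i^k,\tilde y_i^k\rangle\to0$, so $V_k\to0$. By (12), the whole sequence $V_k$ tends to zero. Hence $u^k\to0$, and then $\tilde x_1^k\to0$. □

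*Remark 5.* For each fixed $\gamma$, Theorem 4 enlarges the range $\kappa\le1$ of [5, Theorem 6]. Nevertheless, by Theorem 2(i), no constant larger than 1 is valid for all $\gamma\in(0,2)$ at once. Theorems 2(iii) and 4(i) show that 8 is the supremum of the values of $\kappa$ for which some step size rule in (3) guarantees convergence.

## 4. The Relaxed ADMM with Two Strongly Convex Functions

In this section we assume

$$0<\beta\le\frac1{100}\min\Big\{\frac{\mu_2}{\|A_2\|_2^2},\frac{\mu_3}{\|A_3\|_2^2}\Big\}.\tag{17}$$

Let $\rho=1+\sqrt2$ and $\theta=1/\sqrt2$, and let $v(i)$ be the exponent of 2 in the integer $i$. We use the step sizes

$$\alpha_k=\theta\big(1+\rho^{v(k+1)-1}\big),\qquad\text{that is,}\quad1,\ \sqrt2,\ 1,\ 1+\sqrt2,\ 1,\ \sqrt2,\ 1,\ \dots\tag{18}$$

These are the silver step sizes [12], scaled so that every other iteration is a direct ADMM step. The unit steps absorb the errors that the long steps create in $x_2$ and $x_3$.

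Write $w=(\tilde y_2,\tilde y_3)$, $e=(a,c)$, $F(x)=f(x)+\frac{1-\theta}2\|Ax\|^2$, $F_k=F(\tilde x^k)$, and $q^k=\lambda^k-\theta s^k$. With $z=Ax-s^k$, we have

$$\tfrac{1-\theta}2\|z\|^2+\langle a+c,z\rangle\ge-4\|e\|^2,\qquad\langle a,z_2+z_3\rangle+\langle c,z_3\rangle\le\|e\|^2+\|(z_2,z_3)\|^2.$$

Since $\sigma_2,\sigma_3\ge100$, inequality (8) gives, for every $x$,

$$F(x)-F_k-\langle q^k,Ax-s^k\rangle\ge49\|(A_2x_2,A_3x_3)-w^k\|^2-5\|e^k\|^2.\tag{19}$$

Denote the left side at $x=\tilde x^i$ by $D_{i,k}$.

A *segment of level* $j\ge1$ is an index range $[m,n]$ with $2^j\mid m$ and $n=m+2^j-1$. Put $T=\theta\rho^j$. By induction, $H:=\sum_{i=m}^{n-1}\alpha_i=T-\theta$. For such a segment define

$$\begin{aligned}Z&=\sum_{i=m}^{n-1}\alpha_i(s^n-s^i)=\lambda^n-\lambda^m+Hs^n,\\ P&=\sum_{i=m}^{n-1}\alpha_i\big(F_n-F_i-\langle\lambda^m,s^n-s^i\rangle\big)-\tfrac12\|Z\|^2.\end{aligned}$$

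The recursion (22) below is a primal form of the gluing argument for gradient descent [12, 13, 18]; compare [14, Lemma 1]. The new point is that the errors in (19) do not accumulate.

**Lemma 6.** *Under (17) and (18), every segment satisfies*

$$P\ge(20T^2+5T)\|e^n\|^2-9\|e^m\|^2.\tag{20}$$

*Proof.* At level 1 we have $\alpha_m=1$, so $w^n-w^m=e^n$. Since $\theta^2=1/2$, expansion gives $P=(1+\theta)D_{n,m}+\theta D_{m,n}$. By (19),

$$P\ge(49\rho-5\theta)\|e^n\|^2-5(1+\theta)\|e^m\|^2,$$

which implies (20) because $T=1+\theta$.

Next, split a segment of level $j+1$ into the segments $[m,h]$ and $[h+1,n]$ of level $j$, with quantities $P_1,Z_1$ and $P_2,Z_2$. Let $T$ and $H$ refer to level $j$, and put $\delta=s^n-s^h$. We have $\alpha_h=1+H/\rho$ and $K:=H+\alpha_h=\sqrt2\,T$. Moreover,

$$\begin{gathered}Z=Z_1+K\delta+Z_2,\qquad q^h-\lambda^m=Z_1-Ts^h,\\ \lambda^{h+1}-\lambda^m=Z_1-Ks^h,\qquad q^n-\lambda^{h+1}=Z_2-Ts^n.\end{gathered}$$

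Let $U=\sum_{i=h+1}^{n-1}\alpha_i(D_{i,h}+D_{i,n})$. Substituting these relations in the definitions gives

$$\begin{aligned}P&=P_1+P_2+KD_{n,h}-KT\langle s^h,\delta\rangle-K\langle s^n,Z_2\rangle-T^2\|\delta\|^2,\\ U&=-2P_2+HD_{n,h}-\langle(2T-K)s^h+T\delta,Z_2\rangle,\\ D_{n,h}+D_{h,n}&=\langle Z_2-T\delta-Ks^h,\delta\rangle.\end{aligned}\tag{21}$$

Subtract $\rho$ times the second line and $T$ times the third from the first. Since $\rho(2T-K)=K=(\rho-1)T$ and $\rho^2=2\rho+1$, we obtain

$$P=P_1+\rho^2P_2+\rho U+\rho\theta D_{n,h}+TD_{h,n}.\tag{22}$$

By (19) and $\alpha_{h+1}=1$, the last three terms sum to at least

$$49\rho\|w^{h+1}-w^h\|^2-5\rho T\|e^h\|^2-5(\rho+1)T\|e^n\|^2.$$

By (3), $e^{h+1}=w^{h+1}-w^h-(H/\rho)e^h$, and therefore

$$9\rho^2\|e^{h+1}\|^2\le18\rho^2\|w^{h+1}-w^h\|^2+18H^2\|e^h\|^2.$$

Insert these bounds and the induction hypothesis in (22). The coefficient of $\|w^{h+1}-w^h\|^2$ is $\rho(49-18\rho)>0$. The coefficient of $\|e^h\|^2$ is

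$$20T^2+5T-5\rho T-18H^2\ge18\theta T-5\sqrt2\,T>0.$$

The coefficient of $\|e^n\|^2$ is $20(\rho T)^2+5\rho T$. This proves (20) at level $j+1$. □

We measure optimality by the duality gap

$$\operatorname{gap}_n=f(\tilde x^n)-\langle\lambda^*,A\tilde x^n-b\rangle-\inf_xL_\beta(x,\lambda^n).$$

It is the sum of the nonnegative errors $f(\tilde x^n)-\langle\lambda^*,A\tilde x^n-b\rangle-f(x^*)$ and $f(x^*)-\inf_xL_\beta(x,\lambda^n)$.

**Theorem 7.** *Assume (17), and let the iterates be generated by (2), (3), and (18). Let $R=\|u^0-u^*\|_G$ and $p=\log_2(1+\sqrt2)$. For every $n=2^j-1$ with $j\ge1$,*

$$\|u^n-\tilde u^n\|_G\le\frac{9R}{n^p},\qquad\operatorname{gap}_n\le\frac{26R^2}{n^p}.$$

*Proof.* For the segment $[0,n]$, the definition of $P$ can be rewritten as

$$\tfrac12\|\lambda^0\|^2=P+\sum_{i<n}\alpha_iF_i+H\big(\langle q^n,s^n\rangle-F_n\big)+\tfrac12\|\lambda^n\|^2+\big(\tfrac12H^2+\theta H\big)\|s^n\|^2.$$

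By (5), $F_i\ge50\|w^i\|^2$. By (19) at $x=0$, $\langle q^n,s^n\rangle-F_n\ge-5\|e^n\|^2$. Also $9\|e^0\|^2\le18\|w^0\|^2+18\|(y_2^0,y_3^0)\|^2$. Lemma 6 therefore gives

$$\tfrac12\|\lambda^n\|^2+\tfrac12H^2\|s^n\|^2+20T^2\|e^n\|^2\le18R^2.\tag{23}$$

In particular, the residual is at most $6R/H$.

For any $x$, inequality (19) and $\frac12\|Ax\|^2-\langle s^n,Ax-s^n\rangle\ge0$ imply

$$L_1(x,\lambda^n)\ge F_n-\langle\lambda^n,s^n\rangle-5\|e^n\|^2.$$

Hence $\operatorname{gap}_n\le\|\lambda^n\|\|s^n\|+5\|e^n\|^2\le18R^2/H$ by (23). Finally, $H=\theta((n+1)^p-1)\ge\theta n^p$. □

To assess this result, we use the following theorem of Jeong and Hong [15], which extends an earlier bound of Li for nonnegative steps. There is a constant $C>0$ such that, for every $n\ge1$ and any $n$ prescribed real step sizes, gradient descent on some convex function with 1-Lipschitz gradient, started at distance 1 from a minimizer, ends with objective error at least $Cn^{-p}$.

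**Proposition 8.** *Fix $n\ge1$. In each statement below, $R>0$ and the positive moduli may be taken arbitrarily large.*

*(i) There is an instance with $\mu_2,\mu_3>0$ on which the direct ADMM and rule (4) both have $\|u^n-\tilde u^n\|_G\ge R/(2n+1)$.*

*(ii) For any predetermined real step sizes, there is an instance with $\mu_2,\mu_3>0$ on which $\operatorname{gap}_n\ge CR^2n^{-p}$.*

*(iii) There is an instance with $\mu_2=0<\mu_3$ on which all real step sizes give $\|u^n-\tilde u^n\|_G\ge R/\sqrt{3(n+1)}$.*

*Proof.* Let $\beta=1$, and let $\varphi$ be a convex function with 1-Lipschitz gradient and a minimizer. Take $f_1=\varphi^*-\frac12\|\cdot\|^2$, $f_2=f_3=\frac\mu2|\cdot|^2$, and the constraints $x_1=0$, $x_2=0$, $x_3=0$. Start the last two blocks and their multipliers at zero, where they remain. The first multiplier then obeys $\lambda^{k+1}=\lambda^k-\alpha_k\nabla\varphi(\lambda^k)$, and $\inf_xL_1(x,\lambda^k)=-\varphi(\lambda^k)$. So (ii) follows from the theorem just quoted.

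On these instances $a=c=0$, and rule (4) gives $\alpha_k=\gamma<2$. As in [19], let $\varphi$ be the Huber function with slope $1/(2n+1)$, and take $\lambda^0=1$. The gradient equals this slope for all $k\le n$, which proves (i).

For (iii) we use the familiar example of two lines; see [14, Theorem 2]. Take $f_1=f_2=0$, $f_3=\frac\mu2|\cdot|^2$, $b=0$, and

$$A_1=(\cos\phi,\sin\phi,0)^T,\qquad A_2=(1,0,0)^T,\qquad A_3=(0,0,1)^T.$$

Start from a nonzero point with $x_3=0$ and $\lambda=(0,l,0)$. The sweep preserves this form and multiplies $x_2+\mathrm il$ by $\cos\phi\,(\cos\phi+\mathrm i\sin\phi)$. The residual is thus $\sin\phi\,\|u\|_G$, and a step $\alpha$ multiplies $\|u\|_G^2$ by $1-\alpha(2-\alpha)\sin^2\phi\ge\cos^2\phi$. Choosing $\sin\phi=1/\sqrt{n+1}$ gives $\cos^{2n}\phi\ge1/3$, which proves (iii). □

## 5. Concluding Remarks

We have studied what a scalar step size can do for the ADMM with three blocks. When only $f_3$ is strongly convex, it can secure convergence for every $\kappa<8$ and for no $\kappa>8$. For the rule of [5], the exact threshold is $8-7\gamma/2$ when $\gamma\le\gamma_0$, and the condition $\kappa\le1$ is the best one that does not depend on $\gamma$. When $f_2$ is also strongly convex and (17) holds, long steps improve the order of convergence at the iterations $2^j-1$.

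We have not computed $\gamma_0$. For $\gamma>\gamma_0$ we have only shown that the threshold lies between $8/3-5\gamma/6$ and $8-7\gamma/2$. The boundary cases $\kappa=8$ and $\kappa=8-7\gamma/2$ remain open, and the constant in (17) has not been optimized.

## References

[1] D. Gabay and B. Mercier, "A dual algorithm for the solution of nonlinear variational problems via finite element approximation," *Computers & Mathematics with Applications*, vol. 2, pp. 17–40, 1976.

[2] R. Glowinski and A. Marrocco, "Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires," *RAIRO Analyse Numérique*, vol. 9, no. R-2, pp. 41–76, 1975.

[3] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Mathematical Programming*, vol. 155, pp. 57–79, 2016.

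[4] D. Han and X. Yuan, "A note on the alternating direction method of multipliers," *Journal of Optimization Theory and Applications*, vol. 155, pp. 227–238, 2012.

[5] C. Chen, Y. Shen, and Y. You, "On the convergence analysis of the alternating direction method of multipliers with three blocks," *Abstract and Applied Analysis*, vol. 2013, Article ID 183961, 2013.

[6] X. Cai, D. Han, and X. Yuan, "On the convergence of the direct extension of ADMM for three-block separable convex minimization models with one strongly convex function," *Computational Optimization and Applications*, vol. 66, pp. 39–73, 2017.

[7] M. Li, D. Sun, and K.-C. Toh, "A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block," *Asia-Pacific Journal of Operational Research*, vol. 32, Article ID 1550024, 2015.

[8] M. Tao and X. Yuan, "Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization," arXiv:1609.07221.

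[9] T. Lin, S. Ma, and S. Zhang, "On the sublinear convergence rate of multi-block ADMM," arXiv:1408.4265.

[10] B. He, M. Tao, and X. Yuan, "Alternating direction method with Gaussian back substitution for separable convex programming," *SIAM Journal on Optimization*, vol. 22, pp. 313–340, 2012.

[11] C. Ye and X.-M. Yuan, "A descent method for structured monotone variational inequalities," *Optimization Methods & Software*, vol. 22, pp. 329–338, 2007.

[12] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization," *Mathematical Programming*, vol. 213, pp. 1105–1118, 2025.

[13] B. Wang, S. Ma, J. Yang, and D. Zhou, "Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum," arXiv:2410.08890.

[14] H. Abbaszadehpeivasti and M. Zamani, "On the convergence rate of the Douglas-Rachford splitting algorithm," arXiv:2509.06676.

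[15] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100.

[16] Y. Xu, "Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming," *SIAM Journal on Optimization*, vol. 27, pp. 1459–1484, 2017.

[17] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," arXiv:1208.3922.

[18] B. Grimmer, K. Shu, and A. L. Wang, "Accelerated objective gap and gradient norm convergence for gradient descent via long steps," *INFORMS Journal on Optimization*, vol. 7, pp. 156–169, 2025.

[19] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: a novel approach," *Mathematical Programming*, vol. 145, pp. 451–482, 2014.
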